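# The price of speaking once in sensor networks for sequential detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary sequential detection by $N$ synchronized sensors on an arbitrary directed graph is considered. Given the hypothesis, observations are independent across sensors and i.i.d. over time, with arbitrary known laws. Each sensor sends one bit, once, to its out-neighbors and then becomes inactive. One designated sensor must decide. We compare the least time needed to reach error probability $\varepsilon$ with the time needed when all raw observations can be forwarded over the same links. For every fixed $\varepsilon<1/2$, the largest ratio of these times, over all graphs and observation laws, is $\Theta(\sqrt{\log N})$. If stopping times are fixed in advance, so that silence carries no information, the largest ratio lies between order $N/\log N$ and order $N$. The factor $\sqrt{\log N}$ is necessary, up to $(\log\log N)^2$, even for identical Gaussian sensors on a binary tree. An $O(\log N)$ bound holds uniformly over all $\varepsilon\le 1/4$.

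## I. Introduction

One-bit messages travel poorly through deep networks. In a static tandem of identical sensors with bounded likelihood ratios, the error probability stays bounded away from zero however many sensors are added [1]. With unbounded likelihood ratios it still decays only subexponentially [2]. On a binary relay tree the error exponent is of order $\sqrt N$ rather than $N$ [3].

Sequential operation offers another channel. When a sensor chooses its own stopping time, its neighbors also learn from its silence. Nayyar and Teneketzis [4] formulated this *signaling* problem on an arbitrary directed graph, with sensors that speak once and then shut down. Extending [5], [6], they showed that a sensor's best response to the others is a four-threshold rule. They left aside the search for globally optimal strategies, which is a non-convex problem. Their results therefore do not tell us how well such a network can perform.

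Performance results that exploit transmission times are available for sensors linked directly to a fusion center [7]–[9]. Several hops create a conflict that is absent there. A relay must wait in order to hear its neighbors, but waiting is also how it encodes its own message. This paper determines the worst-case cost of that conflict.

### A. Contributions

Our benchmark is the best detector with unlimited communication on the same graph, as in [10]. Observations are conditionally independent and i.i.d. over time, and one sensor makes the decision.

1. At any fixed error level, explicit speak-once strategies are slower than the benchmark by a factor $O(\sqrt{\log N})$, for every graph and all observation laws (Theorem 1). This determines the globally optimal decision time in the model of [4] to within the same factor.
2. A factor $O(\log N)$ suffices uniformly over all error levels up to $1/4$ (Theorem 2).
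3. The order $\sqrt{\log N}$ cannot be improved (Theorem 3). It is nearly attained by identical Gaussian sensors on a binary tree (Theorem 4).
4. Without signaling, the worst-case factor at a fixed error level is $N^{1-o(1)}$ (Theorem 5).

Several ingredients are borrowed. The selection of likelihood-ratio scales in Lemma 1, and the multiscale example in Theorem 3, adapt the one-hop quantization results of Bhatt *et al.* [11] and Pensia, Jog and Loh [12]. Jayaram and Woodruff [13] used unbiased geometric rounding to aggregate sums over a tree with ordinary multi-bit messages. Computing through silence appears in [14], and computing sums through firing times in [15]. What is new is a way to overlap the timing codes of successive relays on an arbitrary tree at a controlled statistical loss, together with a converse that accounts for the time a relay spends waiting.

### B. Organization

Section II states the problem. Section III constructs the strategies, and Section IV gives the lower bounds. Section V treats strategies without signaling. Section VI concludes. The longer proofs are in the appendices.

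### C. Notation

$\mathbb P_h$ and $\mathbb E_h$ refer to hypothesis $h$. We write $\|f\|_h=(\mathbb E_hf^2)^{1/2}$ and $y_+=\max\{y,0\}$. A tilde denotes centering under the hypothesis in use. We put $n=\lceil\log_2N\rceil+1$, with $N\ge2$. The positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$, and in Theorem 2 and its proof they are absolute.

## II. Problem formulation

The hypothesis $H\in\{0,1\}$ has a uniform prior. Sensor $i$ observes $Y^i_1,Y^i_2,\dots$. Given $H$, each sequence is i.i.d. and different sequences are independent. The laws are known and may differ between sensors.

### A. Communication and Decision Model

We use the model of [4]. Let $\mathcal P^i$ be the in-neighbors of sensor $i$ in a directed graph. At time $t$, an active sensor chooses
$$U^i_t=\gamma^i_t\big(Y^i_{1:t},U^{\mathcal P^i}_{1:t-1}\big)\in\{0,1,b\},\tag{1}$$
where $b$ is silence. Its stopping time $\tau^i$ is the first $t$ with $U^i_t\ne b$, and it is silent afterwards. All sensors stop by a common horizon.

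### B. System Cost

The cost is the error probability $\mathbb P(U^1_{\tau^1}\ne H)$ of sensor 1. Private randomization does not lower the optimal cost, since the coins can be fixed at favorable values. We use it freely.

Let $d_i$ be the number of hops from sensor $i$ to sensor 1. We assume that some sensor with $d_i<\infty$ has informative observations.

**Definition 1.** For $0<\varepsilon<1/2$:

- $T_{\rm sig}(\varepsilon)$ is the least horizon at which some strategies (1) have error at most $\varepsilon$.
- $T_{\rm stat}(\varepsilon)$ is the same quantity when all $\tau^i$ must be constants.
- $T_{\rm full}(\varepsilon)$ is the least $T$ at which some test based on $\{Y^i_s:s+d_i\le T\}$ has error at most $\varepsilon$.

The last test uses every observation that could reach sensor 1 in time. Hence $T_{\rm full}\le T_{\rm sig}\le T_{\rm stat}$.

### C. The Benchmark

For a variable $X$, let $D(X)=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$ be the squared Hellinger distance between its conditional laws. Let $B(X)=-\ln(1-D(X)/2)$. Processing increases neither quantity. Over conditionally independent variables, $B$ is additive and $D$ is subadditive.

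We use two standard facts. The least error probability $p$ of a test based on $X$ satisfies
$$(1-2p)^2\le1-e^{-2B(X)}\le D(X),\qquad p\le\tfrac12e^{-B(X)}.\tag{2}$$
By Cauchy–Schwarz, every function $f$ of $X$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{D(X)}\,(\|f\|_0+\|f\|_1).\tag{3}$$

The function $\Phi(T)=\sum_i(T-d_i)_+B(Y^i_1)$ satisfies $\Phi(kT)\ge k\Phi(T)$ for $k\ge1$. So, by (2), $T_{\rm full}(\varepsilon)$ is within constant factors of
$$T_0=\min\{T\in\mathbb N:\Phi(T)\ge1\}.$$

## III. Signaling Strategies

Put $T=\max\{2,T_{\rm full}(\varepsilon)\}$. Discard the sensors with $d_i\ge T$ and arrange the others in a shortest-path tree rooted at sensor 1. Each sensor listens only to its children. A *path* always leads toward the root, so it contains at most $T$ sensors.

Each sensor first collects a block of $M$ observations. By (2),
$$\sum_iB(Y^i_{1:M})\ge\frac{M}{2T}\ln\frac1{4\varepsilon(1-\varepsilon)}.\tag{4}$$
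If one block has $B\ge\ln(1/\varepsilon)$, that sensor decides alone and its bit is relayed to the root by time $M+T$. We assume from now on that this does not happen.

Given weights $w_i\ge0$, let $w(v)$ be the total weight in the subtree of $v$, and let $w=w(1)$. Then
$$\sum_vw(v)\le Tw.\tag{5}$$

### A. Local scores

**Lemma 1.** *Suppose $\mathcal D:=\sum_iD(Y^i_{1:M})\ge4$, and let $1\le K\le n$ be an integer. After possibly exchanging the hypotheses, there are $x>0$, with $\bar x:=2^Kx\le1$, and local randomized scores $X_i\in\{0,x,2x,\dots,2^{K-1}x\}$ with the following properties. Each $X_i$ is stochastically larger under $H=1$. With $w_i=\mathbb E_1X_i^2$,*
$$w_i\le\mathbb E_1X_i-\mathbb E_0X_i\le2w_i,\qquad D(X_i)\le5w_i,\qquad w\ge\frac{K\mathcal D}{64n}.$$

*Proof.* See Appendix A. ∎

Call $v$ *quiet* if $w(v)\le x^2/2$, and *loud* otherwise. If $w\ge1$, the loud sensors form a tree containing the root. For loud $v$,
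$$x^2/2<w(v)\le N\bar x^2.\tag{6}$$
Let $g_v$ be $w_v$ plus the weights $w(u)$ of the quiet children $u$ of $v$.

**Lemma 2.** *Suppose $w\ge1$. By time $t_0=M+T+K$, each loud sensor $v$ can learn a function $\zeta_v$ of its own score and the scores in its quiet children's subtrees, with these properties.*

*(a) $\zeta_v$ is stochastically larger under $H=1$, with $\mathbb E_0\zeta_v=0$ and $g_v/2\le\mathbb E_1\zeta_v\le2g_v$.*

*(b) Under either hypothesis, $\mathbb E\tilde\zeta_v^2\le g_v$ and $\mathbb E\tilde\zeta_v^4\le3g_v(g_v+\bar x^2)$. Also, $\ln\mathbb Ee^{\lambda\tilde\zeta_v}$ is at most $\lambda^2g_v/2$ for $\lambda\le0$, and at most $\lambda^2g_v$ for $0\le\lambda\le1/\bar x$.*

*Proof.* See Appendix A. ∎

### B. Sending a number through a stopping time

The next lemma shows that a relay pays only for the amount by which its number can fall below a child's number. It does not pay again for the whole range.

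**Lemma 3.** *Consider a subtree with top sensor $v^\circ$. Each $v\ne v^\circ$ is to compute an integer $k_v$ from its data at time $t_0$ and its children's integers. Let $L$ be an integer such that always $|k_v|\le L$. Suppose also that $k_u-k_v\le\delta_u$ whenever $u$ is a child of $v\ne v^\circ$, where the constants $\delta_u\ge0$ sum to at most $L$ along every path. Then sensor 1 can announce, by time $t_0+3L+2T+1$, any binary function of the data of $v^\circ$ and its children's integers.*

*Proof.* Set $t_v=t_0+L$ at the leaves, and $t_v=\max_u(t_u+\lfloor\delta_u\rfloor+1)$ at the other sensors below $v^\circ$. Let $v$ stop at $\tau^v=t_v+k_v$. Then $\tau^v\ge t_0$, and $\tau^v\ge\tau^u+1$ for each child $u$. So $v$ can remain silent until it has heard all its children, read off $k_u=\tau^u-t_u$, and still stop on time. The children of $v^\circ$ stop by $t_0+3L+T$. The ancestors of $v^\circ$ then repeat its bit. ∎

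To meet the conditions of Lemma 3 we will clip partial sums. Monotone clipping cannot increase their spread.

**Lemma 4.** *Let $Z_1,\dots,Z_k$ be independent and finitely valued. Let $F$ be nondecreasing and 1-Lipschitz in each coordinate. For every convex differentiable $\psi$,*
$$\mathbb E\psi\big(F(Z)-\mathbb EF(Z)\big)\le\mathbb E\psi\Big(\sum_j\tilde Z_j\Big).$$

*Proof.* See Appendix A. ∎

### C. The strategy

Put
$$m=\min\{n,T\},\quad K=\lceil\sqrt{nm}\rceil,\quad M=\lceil\kappa\sqrt n\rceil T,$$
$$R=\frac2{\sqrt\varepsilon},\quad\nu=\frac{\ln m}{2T},\quad\eta=c_1\sqrt\nu .$$
The constants $\kappa,c_1$, and $C_1,C_2$ below, are chosen in Appendix B. We define the rules of the loud sensors from the leaves upward.

The *inputs* of $v$ are $\zeta_v$ and the outputs $Z_u$ of its loud children. Their *weights* are $g_v$ and $w(u)$. Their *variance budgets* are $g_v$ and $V_u$. Let $\sigma_v^2$ be the sum of these budgets, and set $V_v=(1+\nu)\sigma_v^2$. Since paths have at most $T$ sensors,
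$$w(v)\le\sigma_v^2\le V_v\le\sqrt m\,w(v).\tag{7}$$
Call one input $Z_*$ of largest weight *heavy*, and the others *light*. Let $w'(v)$ and $\sigma_v'^2$ be the total weight and budget of the light inputs. Let $\Sigma_v$ be the sum of all inputs and $Z_{\max}$ their maximum.

If $\mathbb E_1\Sigma_v\ge R\sigma_v$, call $v$ *decisive* and end the construction. This condition does not depend on the data. A decisive sensor declares $1$ when $\Sigma_v>\mathbb E_1\Sigma_v/2$, and its bit is relayed to the root.

Otherwise $v$ computes
$$F_v=\min\Big\{q_v,\ \max\big\{\Sigma_v,\ Z_*-A\sigma'_v,\ (Z_{\max})_+-A'\sigma_v\big\}\Big\},\tag{8}$$
where $A=C_1\sqrt{\ln m}$, $A'=C_1\sqrt{\ln T}$ and $q_v=C_2T^2(\sigma_v+\bar x)$. It then centers this value, setting $S_v=F_v-\mathbb E_0F_v$.

Let $\varphi(y)=y$ for $y\le0$ and $\varphi(y)=\ln(1+y)$ for $y\ge0$. The output $Z_v$ is obtained by rounding $S_v$, randomly and without bias, to one of its two neighbors in the grid
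$$\{z:\varphi(z/\sigma_v)\in\eta\mathbb Z\}.$$
The integer $k_v=\varphi(Z_v/\sigma_v)/\eta$ is sent as in Lemma 3.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that, for every directed graph on $N\ge2$ sensors and all observation laws as in Section II,*
$$T_{\rm sig}(\varepsilon)\le C\sqrt{\log N}\;T_{\rm full}(\varepsilon).$$

*Proof.* See Appendix B. ∎

The main term arises as follows. Along an edge $u\to v$ carrying a heavy input, the time spent waiting is of order $(A/\eta)\sqrt{r_u}$, where $r_u=\ln(\sigma_v/\sigma_u)$ and $A/\eta$ is of order $\sqrt T$. A path has fewer than $T$ edges, and its $r_u$ sum to $O(n)$. By Cauchy–Schwarz the total wait is $O(T\sqrt n)$.

A variant with a uniform grid removes the dependence on $\varepsilon$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all graphs and laws as in Theorem 1 and all $\varepsilon\le1/4$,*
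$$T_{\rm sig}(\varepsilon)\le C\log N\;T_{\rm full}(\varepsilon).$$

*Proof.* See Appendix C. ∎

## IV. Counterexamples to a Smaller Factor

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For all large $N$ there is a star network with $T_{\rm full}(\varepsilon)\le2$ and $T_{\rm sig}(\varepsilon)\ge c\sqrt{\log N}$.*

*Proof.* Sensor 1 has constant observations and hears the other $N-1$ sensors. Put $J=\lfloor\frac18\log_2N\rfloor$, $g=4\ln(1/\varepsilon)/(NJ)$ and $p_j=g4^j$. An observation of a peripheral sensor equals $(j,s)$, for $1\le j\le J$ and $s=\pm1$, with probability
$$\tfrac12p_j\big(1+(2h-1)s2^{-j}\big).$$
Otherwise it equals $0$. One observation has $D\ge gJ$, so (2) gives $T_{\rm full}\le2$.

Suppose a horizon $T\le\sqrt J$ achieves error $\varepsilon$. Condition on the event that every sensor has at most one nonzero observation. Its probability is the same under both hypotheses. It tends to one, because $NT^2(\sum_jp_j)^2\to0$. The sensors remain conditionally independent, and the error is at most $\varepsilon+o(1)$.

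Each sensor's data now have law $(1+(2h-1)\xi)\,dQ$ for a probability measure $Q$, where $\xi=s2^{-j}$ or $0$. We have $Q(|\xi|=2^{-j})\le2Tp_j$, and hence $Q(|\xi|>y)\le3Tg/y^2$. For any event $E$,
$$|\mathbb E_Q[\xi;E]|\le\int_0^\infty\min\{Q(E),3Tg/y^2\}\,dy=2\sqrt{3Tg\,Q(E)}.$$
A message consists of a time and a bit, so it partitions the data into at most $2T$ events $E$. Therefore
$$D(\text{message})\le\sum_E\frac{2\,\mathbb E_Q[\xi;E]^2}{Q(E)}\le48T^2g.$$
By subadditivity and (2), $48NT^2g\ge(1-2\varepsilon-o(1))^2$. Thus $T\ge c\sqrt J$. ∎

This example relies on evidence spread over many scales. In a deep network, waiting alone produces almost the same loss.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Consider the complete binary tree of depth $\ell$, with edges directed toward the root. Let every sensor observe $\mathcal N(\theta H,1)$, where $\theta^2=8\ln(1/\varepsilon)2^{-\ell}$. For large $\ell$,*
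$$T_{\rm full}(\varepsilon)\le\ell+1,\qquad T_{\rm sig}(\varepsilon)\ge c\,\ell^{3/2}/(\ln\ell)^2 .$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$.*

*(a) The supremum of $T_{\rm sig}/T_{\rm full}$ over all $N$-sensor networks is $\Theta(\sqrt{\log N})$.*

*(b) If all in-degrees are at most $\Delta$, where $\Delta\ge2$, then $T_{\rm sig}\le C\sqrt{\log\Delta}\;T_{\rm full}^{3/2}$. The exponent $3/2$ cannot be lowered.*

*Proof.* Part (a) combines Theorems 1 and 3. For (b), apply Theorem 1 to the at most $\Delta^T$ sensors with $d_i<T$, and use Theorem 4. ∎

## V. Strategies Without Signaling

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$. Every network satisfies $T_{\rm stat}\le CN\,T_{\rm full}$. For large $N$, there is a tandem of identical Gaussian sensors with $T_{\rm full}\le N$ and $T_{\rm stat}\ge cN^2/\log N$.*

*Proof.* For the upper bound, take $M=CNT$ in (4). Some sensor can then decide alone, and its bit is relayed on a fixed schedule.

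For the lower bound, let the observations be $\mathcal N(\theta H,1)$ with $\theta^2=16\ln(1/\varepsilon)/N^2$. By (2), $T_{\rm full}\le N$. For a horizon $T$, put $\mu=\theta\sqrt T$. We may assume $\mu\sqrt{\ln N}\le1$.

A sensor's likelihood ratio is $e^{\mu G-\mu^2/2}$, where $G$ is its standardized sum. On $\{|G|\le3\sqrt{\ln N}\}$, this ratio is within $\gamma=C\mu\sqrt{\ln N}$ of one. The complement has probability at most $N^{-2}$ under both hypotheses. So every local event $E$ satisfies
$$|\mathbb P_1(E)-\mathbb P_0(E)|\le\gamma\min\{\mathbb P_0(E),\mathbb P_0(E^c)\}+N^{-2}.$$

Let $p_h$ be the probability that a sensor's incoming bit is $1$. Let $\alpha_h$ and $\beta_h$ be the probabilities that it sends $1$ after receiving $1$ and $0$, respectively. For the outgoing bit,
$$p_1'-p_0'=(p_1-p_0)(\alpha_0-\beta_0)+p_1(\alpha_1-\alpha_0)+(1-p_1)(\beta_1-\beta_0).$$
Put $\rho=|\alpha_0-\beta_0|$. Both $\min\{\alpha_0,1-\alpha_0\}$ and $\min\{\beta_0,1-\beta_0\}$ are at most $1-\rho$. Hence
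$$|p_1'-p_0'|\le\rho|p_1-p_0|+(1-\rho)\gamma+N^{-2}.$$
By induction, the difference at sensor 1 is at most $\gamma+1/N$. It must be at least $1-2\varepsilon$, which gives $T\ge cN^2/\log N$. ∎

## VI. Discussion and Conclusions

At a fixed error level, the globally optimal horizon in the model of [4] satisfies
$$cT_0\le T_{\rm sig}\le C\sqrt{\log N}\,T_0$$
on every network, and the order of the gap is best possible. Signaling is responsible for this: it reduces the worst-case price of speaking once from nearly $N$ to $\sqrt{\log N}$. Below the deciding sensor, our strategies never use the value of a transmitted bit.

The fixed-$\varepsilon$ results also hold with $\mathbb E\tau^1$ in place of the horizon. By Markov's inequality, truncating a test at a constant multiple of its mean duration keeps its error below some $\varepsilon'<1/2$. Moreover, $T_{\rm full}(\varepsilon')$ and $T_{\rm full}(\varepsilon)$ are both comparable to $T_0$.

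When $\varepsilon$ may decrease arbitrarily with $N$, we know only that the worst-case factor lies between orders $\sqrt{\log N}$ and $\log N$. We have also not treated costs that charge every sensor for its samples or for its own decision. The strategies rely on a common clock and reliable links.

## Appendix A. Proofs of Lemmas 1, 2 and 4

**Lemma 1.** For the block of sensor $i$, let $\xi_i=(1-dP_0/dP_1)_+$, with $\xi_i=0$ where $dP_1=0$. The region where $dP_1>dP_0$ contributes at most $\mathbb E_1\xi_i^2$ to $D$. After possibly exchanging the hypotheses, we therefore have $\sum_i\mathbb E_1\xi_i^2\ge\mathcal D/2$.

Values $\xi_i\le2^{-n}$ contribute at most $1\le\mathcal D/4$ to this sum. The interval $(2^{-n},1]$ is covered by at most $2n/K$ windows $(2^{-jK},2^{-(j-1)K}]$. One window, which we call $(x,\bar x]$, contributes at least $K\mathcal D/(8n)$.

If $\xi_i$ is in this window and a fair coin shows heads, let $X_i$ be the power of two with $X_i<\xi_i\le2X_i$. Otherwise let $X_i=0$. Rounding and thinning lose at most a factor $8$, which gives the bound on $w$.

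On $\{X_i>0\}$ we have $dP_0=(1-\xi_i)\,dP_1$. This gives the stochastic ordering. It also gives $\mathbb E_1X_i-\mathbb E_0X_i=\mathbb E_1X_i\xi_i\in[w_i,2w_i]$.

Each nonzero value $y$ contributes at most $4y^2\,\mathbb P_1(X_i=y)$ to $D(X_i)$. The two probabilities of $X_i=0$ are at least $1/2$ and differ by at most $2\mathbb E_1X_i\le\sqrt{2w_i}$. So this value contributes at most $w_i$. ∎

**Lemma 2.** A quiet sensor $u$ reports the largest score $X^*_u$ in its subtree. If that score has rank $j\in\{0,\dots,K\}$ among the possible values, $u$ stops at time $M+T-d_u-1+j$. A parent's rank is at least its child's, so this rule is causal.

Let $G^i_h$ be the distribution function of $X_i$ under hypothesis $h$. In a quiet subtree, $\sum_i\mathbb P_1(X_i>0)\le w(u)/x^2\le1/2$. Telescoping the products gives, on $[0,\infty)$,
$$\tfrac12\sum_i(G^i_0-G^i_1)\le\prod_iG^i_0-\prod_iG^i_1\le\sum_i(G^i_0-G^i_1).$$
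Integrating, we find $\mathbb E_1X_u^*-\mathbb E_0X^*_u\in[w(u)/2,2w(u)]$. Also $\mathbb E_h(X_u^*)^2\le w(u)$.

Let $\zeta_v$ be $X_v+\sum_uX^*_u$, summed over quiet children and centered under $H=0$. Part (a) follows. The summands are independent and lie in $[0,\bar x]$, and their second moments total at most $g_v$. This gives the moment bounds in (b). The exponential bounds follow from $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $e^y\le1+y+y^2$ for $0\le y\le1$. ∎

**Lemma 4.** For one variable, put $g(z)=z-F(z)$, which is nondecreasing. Convexity gives
$$\psi(\tilde Z)\ge\psi(\tilde F)+\psi'(\tilde F)\,\tilde g .$$
The last term has nonnegative mean, because both factors are nondecreasing in $Z$ and $\tilde g$ is centered.

In general, write $F-\mathbb EF$ as the sum of its Doob martingale differences. Given $Z_1,\dots,Z_{j-1}$, the $j$th difference is a centered, nondecreasing, 1-Lipschitz function of $Z_j$. Replace it by $\tilde Z_j$ for $j=k,k-1,\dots,1$. At each step, apply the one-variable inequality conditionally on all the other variables. ∎

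## Appendix B. Proof of Theorem 1

Every block has $B<\ln(1/\varepsilon)$, so its $D$ is at least $cB$. By (4) and Lemma 1, $w\ge c\kappa\sqrt m$. We choose $\kappa$ so large that Lemma 1 applies and
$$w\ge16R^2\sqrt m.\tag{9}$$
The weight at least doubles along an edge that carries a light input. By (6), a path contains at most $\min\{T,3n\}\le3m$ such *light edges*.

**Step 1: Moment bounds.** Give each $\zeta_v$ level $1$. Give each output a level one higher than the highest of its inputs, so that levels are at most $T+1$. We claim that every input $Z$, with budget $V$ and level $j$, is stochastically larger under $H=1$ and satisfies
$$\mathbb E_0Z=0,\qquad\mathbb E_h\tilde Z^2\le V,\qquad\mathbb E_h\tilde Z^4\le3jV(V+\bar x^2),$$
$$\mathbb E_0e^{-\lambda Z}\le e^{\lambda^2V/2}\quad(\lambda\ge0).\tag{10}$$
Lemma 2 proves this for $\zeta_v$.

Suppose it holds for the inputs of a non-decisive sensor $v$, whose subscript we omit. The inputs are conditionally independent. Their sum therefore satisfies (10) with budget $\sigma^2$ and the level of the output. The map (8) is nondecreasing and 1-Lipschitz in each input, so Lemma 4 gives the same bounds for $S$.

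A monotone coupling of the inputs shows that $S$ is stochastically larger under $H=1$, and that $0\le\mathbb E_1S\le\mathbb E_1\Sigma<R\sigma$. Rounding preserves the ordering, since it is nondecreasing when driven by a fixed uniform variable.

The rounding error $e=Z_v-S$ is conditionally centered. For $\eta\le1$, it satisfies
$$|e|\le2\eta(\sigma+|S|)\le C\eta(\sigma+|\tilde S|).$$
Expanding the powers gives
$$\mathbb E_h\tilde Z_v^2\le(1+C\eta^2)\sigma^2,\qquad\mathbb E_h\tilde Z_v^4\le\mathbb E_h\tilde S^4+C\eta^2(\sigma^4+\mathbb E_h\tilde S^4).$$

When $S\le0$, the grid spacing is $\eta\sigma$, and Hoeffding's lemma gives $\mathbb E[e^{-\lambda Z_v}\mid S]\le e^{-\lambda S+\lambda^2\eta^2\sigma^2/8}$. When $S>0$, we have $Z_v\ge0$, and Taylor's formula gives the bound $e^{-\lambda S}+\frac12\lambda^2\mathbb E[e^2\mid S]$. Thus
$$\mathbb E_0e^{-\lambda Z_v}\le e^{\lambda^2\sigma^2(1+\eta^2/4)/2}+C\lambda^2\eta^2\sigma^2\le e^{\lambda^2\sigma^2(1+C\eta^2)/2}.$$
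Choose $c_1$ so that $\eta\le1$ and $C\eta^2\le\nu$ in all these bounds. This proves the claim.

By Chebyshev's inequality, a decisive sensor errs with probability at most $4/R^2=\varepsilon$.

**Step 2: The clipping is small.** Let $F^\circ$ be the inner maximum in (8). Write $F=\Sigma+f_1+f_2-f_3$, where
$$f_1=\big(-A\sigma'-(\Sigma-Z_*)\big)_+,\qquad f_2=F^\circ-\Sigma-f_1,\qquad f_3=(F^\circ-q)_+ .$$
With $\delta=1/120$, we claim that for large $C_1$ and $C_2$,
$$\|f_1\|_h\le\delta\sigma'm^{-3/2},\qquad\|f_2\|_h,\ \|f_3\|_h\le\delta\sigma T^{-3/2}.\tag{11}$$

If $\mathbb Ee^{-\lambda Y}\le e^{\lambda^2s^2/2}$ for all $\lambda\ge0$, integrating the Chernoff bound gives
$$\mathbb E(-as-Y)_+^2\le2s^2e^{-a^2/2}\qquad(a\ge0).\tag{12}$$
Applied to the sum of the light inputs, this bounds $\|f_1\|_0$.

For $f_2$, put $Y=\sigma+\sum\min\{Z,\sigma\}$, with the sum over all inputs. Since $\sum(Z-\sigma)_+\ge(Z_{\max})_+-\sigma$, we have
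$$0\le f_2\le\big(-(A'-2)\sigma-Y\big)_+ .$$
For each input,
$$\mathbb E_0e^{-\lambda\min\{Z,\sigma\}}\le\mathbb E_0e^{-\lambda Z}+\lambda\mathbb E_0(Z-\sigma)_+\le e^{\lambda^2V/2+\lambda V/\sigma}.$$
Hence $\mathbb E_0e^{-\lambda Y}\le e^{\lambda^2\sigma^2/2}$, and (12) bounds $\|f_2\|_0$. Both $f_1$ and the majorant of $f_2$ are nonincreasing in the inputs, so these bounds also hold under $H=1$.

We now have $0\le\mathbb E_0F^\circ\le\sigma$. Monotone coupling then gives $0\le\mathbb E_1F^\circ\le(R+1)\sigma$. By Lemma 4, $\mathbb E_h(F^\circ)^4\le CT\sigma^2(\sigma+\bar x)^2$. Since $f_3^2\le(F^\circ)^4/q^2$, the last bound in (11) follows.

**Step 3: Some sensor is decisive.** Suppose no sensor below the root is decisive. Inputs of total weight $g$ jointly have $D\le5g$, by Lemma 1. The term $f_1$ depends only on the light inputs, and $\sigma_v'^2\le\sqrt m\,w'(v)$. So (3), (7) and (11) give
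$$|\mathbb E_1Z_v-\mathbb E_1\Sigma_v|=\big|(\mathbb E_1-\mathbb E_0)(f_1+f_2-f_3)\big|\le\frac{5\delta w'(v)}m+\frac{9\delta w(v)}T .$$

Each weight $g_u$ is counted in $w'(v)$ at most once for $v=u$, and once for each light edge above $u$. Hence $\sum_vw'(v)\le4mw$. Together with (5) and Lemma 2(a), this yields
$$\mathbb E_1\Sigma_1\ge w/2-29\delta w\ge w/4 .$$
By (7) and (9), $w/4\ge R\sigma_1$. So the root is decisive.

**Step 4: The delay.** We verify Lemma 3 for the loud sensors below the decisive one. By (11), the centering constants $\beta_v=\mathbb E_0F_v$ satisfy
$$-\sigma_v/T\le\beta_v\le\sigma'_v+\sigma_v/T.$$
Note also that $1/T\le C\eta$, and that $\varphi$ is increasing and 1-Lipschitz.

Let $u$ be a child of a non-decisive $v$, and put $y=\min\{Z_u,q_u\}$. Since $S_u\le q_u+\sigma_u/T$,
$$\eta k_u\le\varphi(y/\sigma_u)+C\eta.$$
Since $q_v\ge q_u$, formula (8) gives $S_v\ge y-a-\beta_v$. Here $a=A\sigma'_v$ if $Z_u$ is heavy, and $a=A'\sigma_v$ otherwise. Therefore
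$$\eta(k_u-k_v)\le\big[\varphi(y/\sigma_u)-\varphi(y/\sigma_v)\big]+\frac{a+\sigma'_v}{\sigma_v}+C\eta.\tag{13}$$

Put $r_u=\ln(\sigma_v/\sigma_u)$. By (6) and (7), $\sum r_u\le Cn$ along any path. We bound the terms of (13) by constants and sum them along a path.

*The bracket.* It is nonpositive for $y\le0$. For $y\ge0$ it increases with $y$ and is at most $r_u$. Put $\chi_v=\ln(1+\bar x/\sigma_v)$. Evaluating at $y=q_u$ also bounds the bracket by $C\ln T+\chi_u-\chi_v$. So it is at most
$$\min\{r_u,C\ln T\}+\chi_u-\chi_v.$$
The differences of $\chi$ telescope to at most $K+1\le C\sqrt{nT}$. The minima sum to at most $Cn$. They also sum to at most $C\sum\sqrt{r_u\ln T}\le C\sqrt{nT\ln T}$. Using the first bound if $T>n$, and the second otherwise, gives $C\sqrt{nT\ln m}$.

*Heavy edges.* Here $\sigma_v'^2/\sigma_v^2\le1-e^{-2r_u}\le2r_u$. By Cauchy–Schwarz, the middle terms sum to at most
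$$(A+1)\sum\sqrt{2r_u}\le C\sqrt{nT\ln m}.$$

*Light edges.* Their middle terms sum to at most $3m(A'+1)\le Cm\sqrt{\ln T}$. This is at most $C\sqrt{nT\ln m}$. The claim is immediate for $T\le n$. For $T>n$, it follows from $\ln T\le(T/n)(1+\ln n)$.

Since $\eta=c\sqrt{(\ln m)/T}$, we obtain constants $\delta_u$ that sum to at most $CT\sqrt n$ along every path.

Finally, $-A'\sigma_v\le F_v\le q_v$ gives $|k_v|\le C(\ln T+K)/\eta\le CT\sqrt n$. We also have $t_0\le CT\sqrt n$. Lemma 3 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Take $M=\kappa nT$, with $\kappa$ a large absolute integer. By (4), the numbers $B_i=B(Y^i_{1:M})$ sum to at least $c\kappa n\ln(1/\varepsilon)$. For an edge $u\to v$, write $\theta_u=1-w(u)/w(v)$, so that $\theta_u\le\ln(w(v)/w(u))$.

**Case 1: Sensors with $B_i\ge8$ supply at least half of the sum.** Among these sensors, drop those with less than a fraction $1/(2N)$ of their total. Give the rest weight $w_i=B_i$, give all other sensors weight zero, and delete subtrees of weight zero. Then $w\ge c\kappa\ln(1/\varepsilon)$, and $\sum\theta_u\le\ln(2N)$ along every path.

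Each sensor's score is $w_i$ times its optimal local decision. That decision is wrong with probability at most $e^{-w_i}$ under either hypothesis. By the Chernoff bound, wrong decisions have total weight at least $w/4$ with probability at most
$$e^{-w/8}\prod_{i:\,w_i>0}(1+e^{-w_i/2})\le e^{-w/10}\le\varepsilon .$$

Each non-root sensor adds its score to its children's outputs. It rounds the sum down to $k_vw(v)/(4T)$, with $k_v$ an integer. By (5), at most $w/4$ is lost in total. So the root can decide by comparing its sum with $w/2$.

Here $0\le k_v\le4T$ and $k_u-k_v\le4T\theta_u+1$. Lemma 3 applies with $L=CnT$.

**Case 2: The other sensors supply at least half.** Their blocks have $D\ge B_i/5$. Lemmas 1 and 2 with $K=1$ give $w\ge c\kappa\ln(1/\varepsilon)$. Define inputs and weights as in Section III-C, and put
$$a(g)=10(g+\sqrt{ng}),\qquad\rho_v=a(w(v))+10n\bar x,$$
$$\Delta_v=\tfrac1{100}\max\big\{\sqrt{w(v)/T},\ w(v)/T\big\}.$$
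Each non-root loud sensor clips $\max\{\Sigma_v,Z_*-a(w'(v))\}$ to $[-\rho_v,\rho_v]$. It rounds the result without bias to $Z_v=k_v\Delta_v$. There is no recentering.

*Error probability.* Clipping does not increase centered exponential moments, by Lemma 4. Rounding adds at most
$$\min\{\lambda^2\Delta_v^2,|\lambda|\Delta_v\}\le\max\{\lambda^2,|\lambda|\}\frac{w(v)}{100T}$$
to their logarithm. By induction and (5) applied to subtrees, any sum $Y$ of inputs of a sensor, of total weight $g$, satisfies
$$\ln\mathbb E_he^{\lambda\tilde Y}\le\lambda^2g+\max\{\lambda^2,|\lambda|\}\,g/100\qquad(\lambda\le1/\bar x).\tag{14}$$

We show by induction that the operations at $v$ shift the mean by at most $\sqrt{w(v)}/N$. If this holds below $v$, then $\mathbb E_hY$ is within $\sqrt g$ of the corresponding sum of the $\mathbb E_h\zeta$. In particular, $\mathbb E_hY\in[-\sqrt g,\,2g+\sqrt g]$.

Use $y_+\le e^{\lambda y}/\lambda$ and the lower-tail form of (14), with $\lambda=\max\{1,\sqrt{n/g}\}$. This gives
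$$\mathbb E_h(-a(g)-Y)_+\le\sqrt g\,e^{-7n}.$$
For the upper tail take $g=w(v)$, and replace $\lambda$ by $\min\{\lambda,1/\bar x\}$. By (6), this gives
$$\mathbb E_h(\Sigma_v-\rho_v)_+\le3\sqrt{w(v)}\,e^{-5n}.$$
The shift is bounded by this upper-tail term and two lower-tail terms, one for the light inputs and one for $\Sigma_v$. Their sum is at most $5\sqrt{w(v)}e^{-5n}\le\sqrt{w(v)}/N$, as claimed.

For large $\kappa$ we have $\sqrt w\le w/8$. Then $\mathbb E_0\Sigma_1\le w/8$ and $\mathbb E_1\Sigma_1\ge3w/8$. The root compares $\Sigma_1$ with $w/4$. By (14) with $\lambda=\pm1/32$, it errs with probability at most $e^{-w/400}\le\varepsilon$.

*Delay.* Put $L_u=T+\sqrt{nT}+n\bar x\sqrt{T/w(u)}$. Then $|k_u|\le CL_u\le CnT$. We claim that
$$k_u-k_v\le C\big(L_u\theta_u+\sqrt{nT\theta_u}+1\big).$$
On a light edge this holds because $\theta_u\ge1/2$ and $L_v\le L_u$. On a heavy edge it follows from $Z_v\ge Z_u-a(\theta_uw(v))-2\Delta_v$ and $1-\Delta_u/\Delta_v\le\theta_u$.

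Along a path, (6) gives $\sum\theta_u\le\min\{T,Cn\}$. Hence $\sum\sqrt{\theta_u}\le C\sqrt{nT}$. Also,
$$\sum\frac{\theta_u}{\sqrt{w(u)}}\le2\sum\big(w(u)^{-1/2}-w(v)^{-1/2}\big)\le C/\bar x .$$
So Lemma 3 again applies with $L=CnT$. ∎

## Appendix D. Proof of Theorem 4

One Gaussian observation has $B=\theta^2/8$. The first observations of the leaves therefore give $T_{\rm full}\le\ell+1$. Suppose that a horizon $T\le\ell^2$ achieves error $\varepsilon$.

Measure heights from the leaves, and put
$$j_0=\lceil\ell/4\rceil,\qquad k=\lceil24\log_2\ell\rceil,\qquad I=\lfloor(\ell/2-j_0)/k\rfloor.$$

**Step 1: Reduction.** The observations of the sensors above height $j_0$ have total $D\le C\ell^22^{-\ell/4}$. Replace them by pure noise, and fix that noise at a favorable value. These sensors become deterministic relays, and the error remains at most $\varepsilon+o(1)$.

For $v$ at height $j\ge j_0$, let $G_v$ be the standardized sum of the remaining observations in its subtree, up to time $T$. Expectations below are under $H=0$, where $G_v\sim\mathcal N(0,1)$. Define
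$$J_v(t)=\mathbb E\big[\mathbb E(G_v\mid U^v_{1:t})^2\big],$$
with $J_v(t)=0$ for $t\le0$.

The likelihood ratio of these observations is $\Lambda=e^{\mu G_v-\mu^2/2}$, where $\mu^2\le CT2^{j-\ell}$. For $\mu\le1$,
$$\mathbb E(\Lambda-1-\mu G_v)^2=e^{\mu^2}-1-\mu^2\le\mu^4.$$
Since $D$ is at most the $\chi^2$ divergence,
$$D(U^v_{1:T})\le\mathbb E\big[\mathbb E(\Lambda-1\mid U^v_{1:T})^2\big]\le2\mu^2J_v(T)+2\mu^4 .$$
The final decision is a function of the messages at height $j_0+Ik\le\ell/2$. Sum the last bound over that height and use (2). Some sensor there must satisfy
$$J_v(T)\ge c/T\ge\ell^{-3}.\tag{15}$$

**Step 2: Each group of $k$ levels loses information or time.** Let $c_0=1/1600$ and $r=\lfloor\sqrt{c_0I/(5\ln\ell)}\rfloor$. Then $r$ is of order $\sqrt\ell/\ln\ell$. For large $\ell$,
$$\ell^{-6}\le e^{-c_0I/r^2}\le\ell^{-5}.$$
We claim that, for $0\le i\le I$, every sensor at height $j_0+ik$ satisfies
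$$J_v(t)\le F_i(t):=\exp\big(t/r^3-c_0i/r^2\big)\qquad(t\le T).\tag{16}$$
This holds for $i=0$, since $J_v\le1$. It also holds for all $t\le0$.

Assume (16) for $i$. Take $v$ at height $j_0+(i+1)k$, fix $t\ge1$, and write $F=F_i(t)\ge\ell^{-6}$. Let $u$ range over the $2^k$ descendants of $v$ at height $j_0+ik$. Put
$$X_u=\mathbb E(G_u\mid U^u_{1:t}),\qquad S=2^{-k/2}\sum_uX_u,\qquad X=\mathbb E(G_v\mid U^v_{1:t}).$$
The $X_u$ are independent and centered, with $\mathbb EX_u^4\le3$. The sequence $U^v_{1:t}$ is a function of the $U^u_{1:t}$, so $X=\mathbb E(S\mid U^v_{1:t})$. With $s^2=\mathbb ES^2\le F$, we have
$$J_v(t)=s^2-\mathbb E(S-X)^2 .$$
It suffices to show that $J_v(t)\le(1-c_0/r^2)F$. We may assume $s^2\ge F/2$.

Let $\mathcal G$ be generated by the $U^u_{1:t-r}$, and let $E=\{\tau^v>t-r\}\in\mathcal G$.

*Suppose $\mathbb P(E)\ge1/2$.* On $E$, the variable $X$ takes at most $2r+1\le3r$ values. By the Berry–Esseen theorem for independent summands, the distribution function of $S/s$ is uniformly within
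$$Cs^{-3}2^{-3k/2}\sum_u\mathbb E|X_u|^3\le C\ell^{-3}$$
of the standard normal one. So $S$ lies within $s/(20r)$ of one of those values with probability at most $0.12+Cr\ell^{-3}\le1/4$. Consequently
$$\mathbb E(S-X)^2\ge\tfrac14\Big(\frac{s}{20r}\Big)^2=\frac{c_0s^2}{r^2},$$
which gives the required bound.

*Suppose $\mathbb P(E)<1/2$.* On $E^c$ the sensor has already spoken by time $t-r$, so $X\mathbf 1_{E^c}$ is $\mathcal G$-measurable. Hence
$$\mathbb E(S-X)^2\ge\mathbb E\big[\operatorname{Var}(S\mid\mathcal G);E^c\big].$$
The conditional variance is an average of $2^k$ independent variables, each with second moment at most $3$. Its mean is $s^2-s'^2$, where
$$s'^2=2^{-k}\sum_uJ_u(t-r)\le e^{-1/r^2}F.$$
It follows that $\mathbb E(S-X)^2\ge(s^2-s'^2)/2-2\ell^{-12}$. Therefore
$$J_v(t)\le\tfrac12\big(1+e^{-1/r^2}\big)F+2\ell^{-12}\le(1-c_0/r^2)F,$$
where the last step uses $F/r^2\ge\ell^{-7}$. This proves (16).

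**Step 3: Conclusion.** Combining (15) with (16) at $i=I$ gives $\ell^{-3}\le\ell^{-5}e^{T/r^3}$. Thus
$$T\ge2r^3\ln\ell\ge c\,\ell^{3/2}/(\ln\ell)^2.\qquad∎$$
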